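# Reversal and Reflection Are the Only Ordinal Symmetries of Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordinal pattern distribution of a stationary Gaussian process is invariant under time reversal and reflection, and ordinal symmetry tests use these invariances to test Gaussianity. We prove that this list is complete. For every pattern length, each polynomial identity among Gaussian pattern probabilities follows from stationarity, reversal and reflection. Hence the usual Gaussian partition is the coarsest valid one, and no ordinal $U$-statistic whose parameter vanishes under Gaussianity separates further alternatives. Moreover, a rank test of size exactly $\alpha$ under all stationary Gaussian processes has power at most $4\alpha$ against every stationary alternative, at every sample size. The constant $4$ is sharp. For exact tests of the rescaled Gaussian hypothesis that also use the observed values, the same bound holds for the worst-case power over marginal distributions.

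## 1 Introduction

Symmetry allows one to test a time series model without fitting it. Whatever its autocorrelations, a centered stationary Gaussian process keeps its law when it is run backwards and when it is multiplied by $-1$. A violation of either property rules out the whole model class.

Ordinal patterns (Bandt and Pompe, 2002) turn this observation into a procedure that does not depend on the measurement scale. For $\mathbf x\in\mathbb R^d$ with distinct entries, let $\Pi(\mathbf x)\in\mathcal S_d$ be its vector of ranks. For example, $\Pi(0.4,1.7,-0.2)=(2,3,1)$. A stationary process without ties has the pattern distribution
$$p(\pi)=\mathbb P\big(\Pi(X_1,\dots,X_d)=\pi\big),\qquad \pi\in\mathcal S_d .$$
Time reversal and reflection act on patterns by
$$\pi^{\rm rev}=(\pi_d,\dots,\pi_1),\qquad \pi^{\rm ref}=(d+1-\pi_1,\dots,d+1-\pi_d).$$
They generate an action of the Klein four-group $K$. Let $\mathcal K_d$ be the partition of $\mathcal S_d$ into orbits. For Gaussian processes, $p$ is constant on each orbit (Sinn and Keller, 2011).

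Betken, Micali and Ruiz Marín (2026) associate with an arbitrary partition $\mathcal G$ of $\mathcal S_d$ the hypothesis
$$\mathcal H_0(\mathcal G):\quad p\text{ is constant on every class of }\mathcal G .$$
They test it through a $U$-statistic for a quadratic functional $D_2(\mathcal G)$, which vanishes exactly under $\mathcal H_0(\mathcal G)$. The choice $\mathcal G=\mathcal K_d$ gives their test of Gaussianity. They note two limitations: some non-Gaussian processes have the same symmetries, and the null distribution depends on unknown parameters.

This raises two questions. Would another partition, or another kernel, capture more of Gaussianity? And can a powerful ordinal test be calibrated exactly, without knowing the autocorrelations?

A dimension count suggests that there is ample room. The Gaussian pattern distributions depend on only $d-2$ parameters, while the known constraints leave about $d!/4$ dimensions.

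| Pattern length $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Number of patterns | 6 | 24 | 120 | 720 |
| Dimension left by stationarity and symmetry | 1 | 6 | 27 | 163 |
| Gaussian parameters | 1 | 2 | 3 | 4 |

*Table 1: The Gaussian family and the known constraints.*

We show that both answers are nevertheless negative. The small Gaussian family satisfies no further polynomial equation.

Earlier work establishes particular identities. Bandt and Shiha (2007) computed the Gaussian probabilities up to length four, and Sinn and Keller (2011) used the two symmetries to improve their estimation. The constraints due to stationarity are studied by Borga and Penaguiao (2020) and Bandt (2023). Elizalde and Martinez (2015) study the patterns that are equally likely in every random walk. To our knowledge, completeness of the Gaussian identities for general $d$ has not been proved before, even for linear identities.

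Our second question also arises in the method of surrogate data, whose standard null hypothesis is an increasing transform of a stationary Gaussian process (Theiler et al., 1992; Schreiber and Schmitz, 2000). Theiler and Prichard (1996) proposed constrained realizations as a way to obtain the correct size in the presence of nuisance parameters. Phase randomization achieves this for untransformed circular Gaussian processes (Chan, 1997), whereas particular schemes for the transformed model are known to be inaccurate (Kugiumtzis, 1999). We find an obstruction that applies to every scheme.

The proof writes pattern probabilities as iterated integrals. For volumes of spherical simplices, this representation goes back to Schläfli's formula and Aomoto (1977). We also use the sign-function algebra of Varchenko and Gelfand (1987). The new difficulty is that a Toeplitz covariance has too few free entries to vary the correlations separately. We overcome it by recovering a space of differences, up to reversal, from a factor of its covariance determinant. This is a phase retrieval problem. Jaganathan, Oymak and Hassibi (2017) prove a related uniqueness theorem for signals with prescribed support.

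Section 2 states the classification (Theorem 1) and its consequences, including the power bound (Theorem 2). Section 3 gives examples, and Section 4 discusses the scope of the results.

### Notation

All stationary processes are strictly stationary and have no ties almost surely. For $\pi\in\mathcal S_d$, the patterns of its first and last $d-1$ entries are $\pi^L$ and $\pi^R$. The corresponding marginals of $p\in\mathbb R^{\mathcal S_d}$ are $p^L$ and $p^R$.

Let $\Gamma_d$ be the open convex set of vectors $\boldsymbol\rho=(\rho_1,\dots,\rho_{d-1})$ for which $(\rho_{|i-j|})_{i,j=1}^d$ is positive definite, with $\rho_0=1$. Each is the autocorrelation vector of a stationary Gaussian process, whose pattern distribution we denote by $p_{\boldsymbol\rho}$. The map $\boldsymbol\rho\mapsto p_{\boldsymbol\rho}$ is real analytic.

## 2 Main Results

### 2.1 Gaussian Identities

Normalization, stationarity and the two symmetries define the affine space
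$$\mathcal A_d=\Big\{p\in\mathbb R^{\mathcal S_d}:\ \sum_\pi p(\pi)=1,\quad p^L=p^R,\quad p(\pi)=p(\pi^{\rm rev})=p(\pi^{\rm ref})\ \text{for all }\pi\Big\}.$$
It contains every $p_{\boldsymbol\rho}$.

**Theorem 1.** *Let $d\ge2$, and let $\mathcal U\subset\Gamma_d$ be nonempty and open. A polynomial on $\mathbb R^{\mathcal S_d}$ that vanishes at $p_{\boldsymbol\rho}$ for all $\boldsymbol\rho\in\mathcal U$ vanishes on all of $\mathcal A_d$.*

All results of this section are proved in Appendix B.

**Remark 1.**

1. Since $\mathcal U$ is arbitrary, no new identity appears if one restricts to AR($d-1$) processes, to MA($d-1$) processes, or to processes close to white noise.

2. Let $b_d=2^{\lfloor d/2\rfloor}\lfloor d/2\rfloor!$, the number of patterns fixed by the composition of reversal and reflection. For $d\ge3$,
$$\dim\mathcal A_d=\tfrac14\big(d!-(d-1)!+b_d+b_{d-1}\big)-1 .$$
Indeed, there are $(d!+b_d)/4$ orbits. For invariant $p$, the vector $p^L-p^R$ is even under reflection and odd under reversal, and such vectors form a space of dimension $((d-1)!-b_{d-1})/4$. All of them occur, because a vector $u$ in this space that is orthogonal to the image satisfies $u(\pi^L)\equiv u(\pi^R)$, so is constant and hence zero.

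### 2.2 Partitions and U-Statistics

The first consequence identifies the partitions that can be used to test Gaussianity.

**Corollary 1.** *Let $\mathcal U$ be as in Theorem 1.*

*(a) The hypothesis $\mathcal H_0(\mathcal G)$ holds for all $\boldsymbol\rho\in\mathcal U$ if and only if $\mathcal G$ refines $\mathcal K_d$. For almost every $\boldsymbol\rho$, patterns in different orbits have different probabilities.*

*(b) A Markov kernel on $\mathcal S_d$ that preserves $p_{\boldsymbol\rho}$ for all $\boldsymbol\rho\in\mathcal U$ moves each pattern only within its orbit.*

Take $d$ equal to the sample size in (b). A rank-based resampling scheme that exactly preserves all Gaussian rank distributions can then return only the observed ranks, possibly reversed or reflected.

Next, let $h:\mathcal S_d^m\to\mathbb R$ be a kernel of any order $m$. Its $U$-statistic estimates
$$\theta_h(p)=\sum_{\pi^{(1)},\dots,\pi^{(m)}}h(\pi^{(1)},\dots,\pi^{(m)})\,p(\pi^{(1)})\cdots p(\pi^{(m)}).$$

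**Corollary 2.** *Suppose that $\theta_h(p_{\boldsymbol\rho})=0$ for all $\boldsymbol\rho\in\mathcal U$. Then every stationary process with $\theta_h(p)\ne0$ also has $D_2(\mathcal K_d)\ne0$.*

Thus the quadratic functional of Betken, Micali and Ruiz Marín already separates the largest possible set of alternatives.

### 2.3 Exact Tests

Let $N$ be the sample size. Write $\mathbf X=(X_1,\dots,X_N)$ for a sample from a stationary process, and $\mathbf Y_{\boldsymbol\rho}$ for a standardized stationary Gaussian sample. A test is a measurable function with values in $[0,1]$. Increasing homeomorphisms $G$ of $\mathbb R$ act on samples coordinatewise.

**Theorem 2.** *Let $N\ge2$, and let $\mathcal U\subset\Gamma_N$ be nonempty and open.*

*(a) Suppose that a test $\psi$ on $\mathcal S_N$ satisfies $\mathbb E\psi(\Pi(\mathbf Y_{\boldsymbol\rho}))=\alpha$ for all $\boldsymbol\rho\in\mathcal U$. Then, for every stationary process,*
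$$\mathbb E\psi(\Pi(\mathbf X))\le4\alpha .$$
*The power is at most $2\alpha$ if the process is reversible or reflection symmetric. It equals $\alpha$ if the process is both.*

*(b) Suppose that a test $\varphi$ on $\mathbb R^N$ satisfies $\mathbb E\varphi(G(\mathbf Y_{\boldsymbol\rho}))=\alpha$ for all $\boldsymbol\rho\in\mathcal U$ and all $G$. Then, for every stationary process,*
$$\inf_G\mathbb E\varphi(G(\mathbf X))\le4\alpha .$$

*(c) Let $\alpha\le1/4$. If an ergodic process has a pattern distribution with four distinct images under $K$, there are tests as in (a) whose power against it tends to $4\alpha$.*

An exact rank test at the 5% level therefore never has more than 20% power, however long and however non-Gaussian the series is.

## 3 Examples

**Setting A (length four).** The mean of the product of the signs of two centered Gaussian variables with correlation $c$ is $(2/\pi)\arcsin c$. For $d=4$, the pattern distribution is an affine function of six such arcsines. Let
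$$c_1=\operatorname{Corr}(X_2-X_1,X_3-X_2),\quad c_2=\operatorname{Corr}(X_2-X_1,X_4-X_3),\quad c_3=\operatorname{Corr}(X_3-X_1,X_4-X_2).$$
Then $2(1+c_1)c_3=1+2c_1+c_2$. This is a relation among *sines* of linear functions of $p$. Theorem 1 says that no relation of this sort can be converted into a new polynomial identity for $p$.

**Setting B (stochastic volatility).** Let $X_t=e^{Z_t}\varepsilon_t$, where $Z$ is a positively correlated Gaussian AR(1) process and $\varepsilon$ is independent Gaussian white noise. The signs of $X$ are independent, but $X$ is not i.i.d. Hence $X$ is not an increasing transform of a Gaussian process. It is reversible and reflection symmetric, so every exact rank test has power $\alpha$ against it.

**Setting C (moments).** Theorem 1 is specific to ordinal statistics. Every centered stationary Gaussian process satisfies
$$3\,\mathbb E[X_1X_2^2X_3]=\mathbb E[X_1^3X_3]+3\,\mathbb E[X_1^2X_2^2]-\mathbb E[X_1^4].$$
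This linear identity fails for symmetric i.i.d. sequences with finite kurtosis different from $3$, although they have both symmetries.

## 4 Outlook and Discussion

The results describe the limits of the symmetry approach to Gaussianity. An ordinal functional that vanishes under Gaussianity and detects more than asymmetry must be non-polynomial, as in Setting A. A rank test with power above $4\alpha$ must give up exact size. The theorems do not restrict conservative or asymptotically calibrated tests.

Two questions remain open. We do not know whether the infimum in Theorem 2(b) can be removed for alternatives with a density. Also, Theorem 1 does not cover lower-dimensional models, such as AR(1) with $d\ge4$, which may satisfy further identities.

# Appendix

Appendix A develops the tools and ends with Proposition 1, the induction step for Theorem 1. Appendix B proves the results of Section 2.

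## A Auxiliary Results

Fix $d\ge3$, put $n=d-1$, and index the observations by $0,\dots,n$. Identify a vector $a$ with the polynomial $a(z)=\sum_{i=0}^na_iz^i$. Let $\mathcal V$ be the space of real vectors with $a(1)=0$, and define
$$ga(z)=z^na(1/z),\qquad a\circ b=a(z)b(1/z)+a(1/z)b(z).$$
Thus $g$ is time reversal. The products $a\circ b$ lie in the $n$-dimensional space of Laurent polynomials $c=\sum_{|h|\le n}c_hz^h$ with $c_h=c_{-h}$ and $c(1)=0$. We pair this space with $\mathbb C^n$ by
$$\langle v,c\rangle=-\tfrac12\sum_{h=1}^nv_hc_h,\qquad\text{and put}\qquad Q_v(a,b)=\langle v,a\circ b\rangle .$$
For $v_h=2(1-\rho_h)$, this is the covariance of $\sum a_iX_i$ and $\sum b_iX_i$. Every $Q_v$ is $g$-invariant.

For a subspace $W\subset\mathcal V$, let $D(W)$ be the Gram determinant of $Q_v$ in a basis of $W$, chosen rational when possible. It is a polynomial in $v$, defined up to a positive factor, and $D(0)=1$. Call $W$ *symmetric* if $gW=W$, and *asymmetric* otherwise. A symmetric $W$ splits orthogonally into the eigenspaces $W^\pm$ of $g$, so $D(W)=D(W^+)D(W^-)$.

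An *edge* is a vector $z^j-z^i$ with $i<j$. A *flat* is a subspace spanned by edges. The connected components of these edges are the *blocks* of the flat. A flat is *full* if neither $\{0\}$ nor $\{n\}$ is a block. Two flats need names: the line $H$ spanned by $z^n-1$ and, for even $n$, the plane $\Theta$ with block $\{0,n/2,n\}$.

### A.1 Flags

For an edge $e=z^j-z^i$, put $s_e(x)=s_{ij}(x)=\operatorname{sign}(x_j-x_i)$. For a set $F$ of edges, put $s_F=\prod_{e\in F}s_e$. These products span the functions on $\mathcal S_d$.

Call $F$ *increasing* if its edges have distinct upper endpoints. Such a set is a forest. The relations
$$s_{ij}^2=1,\qquad s_{il}s_{jl}=s_{ij}s_{jl}-s_{ij}s_{il}+1\quad(i<j<l)$$
lower the sum of the upper endpoints. They therefore reduce every product to products over increasing forests. The reduction preserves the parity of the number of factors, does not increase that number, and introduces no new vertices.

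For even $k$, let $E_k$ be the span of the $s_F$ with $F$ increasing and $|F|\le k$ even. Let $E_k'$ be the span of $E_{k-2}$ and those $s_F$ with $|F|=k$ whose flat is not full. Both spaces are $g$-invariant. Every reflection-invariant function belongs to some $E_k$.

A *flag* $\mathbf W=(W_1\subset\dots\subset W_k)$ consists of flats with $\dim W_j=j$. Put $W_0=0$, and choose $w_j\in W_j\setminus W_{j-1}$. Choose $x^{(j)}\in W_{j-1}^\perp$ with $w_j\cdot x^{(j)}>0$, using the Euclidean product. Choose $x^{(0)}$ whose level sets are the blocks of $W_k$. For $f\in E_k$ and small $\delta>0$, define
$$[f,\mathbf W]=2^{-k}\sum_{\varepsilon\in\{\pm1\}^k}\varepsilon_1\cdots\varepsilon_k\,f\Big(x^{(0)}+\sum_{j=1}^k\varepsilon_j\delta^{k+1-j}x^{(j)}\Big).$$
The flag is *supported* by $f$ if this number is nonzero.

**Lemma 1.**

*(i) Let $|F|\le k$. Then $[s_F,\mathbf W]=0$ unless $F$ has one edge $e_j$ in each $W_j\setminus W_{j-1}$. In that case $[s_F,\mathbf W]=\prod_j\operatorname{sign}(e_j/w_j)$, with the ratio taken in $W_j/W_{j-1}$.*

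*(ii) Every $f\in E_k\setminus E_k'$ supports a flag with $W_k$ full.*

*(iii) If $\mathbf W$ is supported and $0<j<k$, there is another supported flag that differs from $\mathbf W$ only in position $j$.*

*Proof.* (i) At the points in the sum, $s_e$ is constant if $e\notin W_k$. It equals $\varepsilon_j\operatorname{sign}(e/w_j)$ if $e\in W_j\setminus W_{j-1}$.

(ii) Some increasing forest $F$ with $k$ edges and full span has a nonzero coefficient in $f$. Order its edges by decreasing upper endpoint, and let $\mathbf W$ be the resulting flag. It suffices to show that no other increasing forest $F'$ contributes to $[f,\mathbf W]$.

Suppose that $F'$ contributes and has the same first $j-1$ edges as $F$. Let the next edge of $F$ have endpoints $i<l$. The next edge of $F'$ joins the blocks of $W_{j-1}$ that contain $i$ and $l$. All other elements of these blocks are upper endpoints of earlier edges, so they exceed $l$ and cannot be upper endpoints again. The edge must therefore join $i$ and $l$. By induction, $F'=F$.

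(iii) Fix the other flats, orient $W_{j+1}/W_{j-1}$, and always choose $(w_j,w_{j+1})$ positively oriented. A forest contributing to one of these flags has two edges $e,e'$ spanning this plane. It contributes to exactly two choices of $W_j$, with the opposite signs of $\det(e,e')$ and $\det(e',e)$. Hence
$$\sum_{W_j}[f,\mathbf W]=0, \tag{1}$$
which proves the claim. ∎

We call the replacement in (iii) an *exchange*. The two flats involved have intersection $W_{j-1}$ and sum $W_{j+1}$.

**Lemma 2.** *Let $k\ge2$ be even, and let $f\in E_k\setminus E_k'$ be $g$-invariant. There is a supported flag with $W_2$ full that has one of the following properties.*

*(A) The flats $W_j$ with $3\le j<k$ are asymmetric.*

*(B) We have $k\ge4$, the flats $W_2,\dots,W_k$ are symmetric, $g=-1$ on $W_k/W_2$, and $W_3^-$ contains an edge.*

*The flag can be chosen so that, if $W_2=\Theta$, no supported flag begins with $H$.*

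*Proof.* Suppose that a subspace $S$ contains $W_i$ but not $W_k$. Exchanges above position $i$ can then arrange $W_{i+1}\not\subset S$. Indeed, if $j>i$ is maximal with $W_j\subset S$, an exchange at $j$ decreases this index. Apply this observation to the flag of Lemma 1(ii), first with $S=\{a_0=0\}$ and then, if necessary, with $S=\{a_n=0\}$. We obtain a supported flag with $W_2$ full.

Put $i=1$ if some supported flag begins with $H$, and $i=2$ otherwise. Call a supported flag *admissible* if $W_i$ is full. Choose one with the fewest symmetric members among $W_{i+1},\dots,W_{k-1}$. If there are none, (A) holds.

Otherwise, let $W_j$ be such a member. By minimality its exchange partner is symmetric, and hence so are $W_{j-1}$ and $W_{j+1}$. Repeating this shows that $W_i,\dots,W_k$ are all symmetric. Every admissible flag is then minimal, and has the same property.

Fix $W_1,\dots,W_i$ and $W_k$. By the first observation, the admissible choices of $W_{i+1}$ span $W_k$. Each choice merges two blocks of $W_i$, and there are two possibilities:

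- The blocks are interchanged by $g$. Then the quotient is spanned by an edge $e$ with $ge=-e$.
- Both blocks are invariant. Then $g=+1$ on the quotient.

If $i=2$, then $\{0,n\}$ is not a block of $W_2$, since an exchange at position 1 would give a supported flag beginning with $H$. So $W_2$ is $\Theta$ or has blocks $\{0,l\}$ and $\{n-l,n\}$. It has at most one invariant block, and (B) follows.

If $i=1$, the second possibility can only produce $\Theta$, so $\dim W_k^+\le1$. If $W_2=\Theta$ occurred, $g$ would act on the successive quotients of the flag with signs $-,+,-,\dots,-$. Their product is $-1$, so invariance of $f$ would give $[f,\mathbf W]=-[f,\mathbf W]$. Thus $W_2\ne\Theta$, and (B) follows.

It remains to check the last assertion when $i=1$ and no member was symmetric. For $k\ge4$, the flat $W_2$ is then asymmetric. For $k=2$, the same sign argument excludes $\Theta$. ∎

### A.2 Covariance Determinants

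A property holds *generically* if it holds outside a proper algebraic subset. We write $W_{\mathbb C}$ for the complexification of $W$. Besides Bézout's theorem, we use three classical results.

- **Lüroth's theorem.** A field strictly containing $\mathbb C$ and contained in $\mathbb C(z)$ equals $\mathbb C(u)$ for some rational function $u$.
- **Uniform position.** For an irreducible complex curve spanning a projective space of dimension at least two, the monodromy group of a generic hyperplane section is the full symmetric group (Arbarello et al., 1985, Chapter III, §1).
- **Hilbert's irreducibility theorem.** An irreducible polynomial in $\mathbb Q[t_1,\dots,t_k,z]$ of positive degree in $z$ remains irreducible for a Zariski dense set of rational values of $(t_1,\dots,t_k)$.

Call a full flat a *progression* if it has the form $(z^h-1)\operatorname{span}(1,z^\mu,\dots,z^{\nu\mu})$. Progressions are symmetric.

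**Lemma 3.** *Let $W$ be a full flat of dimension $k\ge3$ that is not contained in $\mathcal V^-$. Let $z^h-1$ be the greatest common divisor of its elements. For generic $a\in W_{\mathbb C}$, the following hold.*

*(i) We have $a\circ b\ne0$ for every nonzero multiple $b$ of $z^h-1$ of degree at most $n$.*

*(ii) If $W$ is not a progression, then $b\in W_{\mathbb C}$ and $b\circ b=a\circ a$ imply $b\in\{\pm a,\pm ga\}$.*

*Proof.* Take the basis $e_r=z^{j_r}-z^{i_r}$ of edges joining consecutive elements of a block. The $i_r$ are distinct, and so are the $j_r$.

*Step 1: the ratios $e_r/e_s$ generate $\mathbb C(z^\mu)$ for some $\mu\ge1$.* They generate some $\mathbb C(u)$. At a point $z_0\ne0,\infty$, each $e_r$ has order $0$ or $1$. Since $k\ge3$, some ratio with $r\ne s$ has order zero there. Its orders at $0$ and $\infty$ are nonzero, so $u(z_0)\notin\{u(0),u(\infty)\}$. If $u(0)\ne u(\infty)$, a Möbius transformation therefore turns $u$ into $z^\mu$.

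Otherwise we may take $u$ to be a Laurent polynomial with poles of orders $\beta_0,\beta_1\ge1$ at $0$ and $\infty$. Write $e_r/e_s=R_{rs}(u)$. Then
$$\frac{i_r-i_s}{\beta_0}=\frac{j_s-j_r}{\beta_1}=\operatorname{ord}_\infty R_{rs}. \tag{2}$$
Since $k\ge3$, some $R_{rs}$ has a pole of order at least two at infinity. Its finite zeros are simple, because the zeros of $e_r/e_s$ in $\mathbb C\setminus\{0\}$ are simple. So it has two distinct finite zeros $c_1,c_2$.

The polynomials $z^{\beta_0}(u-c_1)$ and $z^{\beta_0}(u-c_2)$ have all their zeros on the unit circle. The coefficients of any such polynomial of degree $\beta_0+\beta_1$ satisfy
$$q_{\beta_0}=\overline{q_{\beta_1}}\,q_{\beta_0+\beta_1}/\overline{q_0}.$$
Our two polynomials differ only in $q_{\beta_0}$, so $\beta_0=\beta_1$. By (2), $i_r+j_r$ is constant, and by fullness it equals $n$. This gives $W\subset\mathcal V^-$, a contradiction.

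*Step 2: proof of (i).* By Step 1,
$$W_{\mathbb C}=\{(z^h-1)q(z^\mu):q\in\mathcal P\},$$
where $\mathcal P$ is a space of polynomials in $y$ with no common zero and maximal degree $\nu=(n-h)/\mu$. It defines a birational map of the projective line onto a curve spanning $\mathbb P^{k-1}$. By uniform position, analytic continuation permutes the $\nu$ simple roots $\zeta_i$ of a generic $q\in\mathcal P$ arbitrarily.

These roots avoid $0$ and $\pm1$. Also $\zeta_i\zeta_j\ne1$ for $i\ne j$. For $\nu=2$, this holds because $\mathcal P$ contains all quadratics. For $\nu\ge3$, an identity $\zeta_1\zeta_2=1$ would continue to $\zeta_1\zeta_3=1$.

Thus $A(z)=q(z^\mu)$ has $n-h$ simple roots, none of which is a root of $A(1/z)$. If $b=(z^h-1)B$ and $a\circ b=0$, then $B$ vanishes at all of them. Hence $b$ is a scalar multiple of $a$, and $a\circ a\ne0$ forces $b=0$.

*Step 3: proof of (ii).* Up to sign, a solution $b$ corresponds to a polynomial $q_S\in\mathcal P$ obtained from $q$ by replacing the factors $y-\zeta_i$, $i\in S$, by $1-\zeta_iy$. The empty and the full set give $\pm a$ and $\pm ga$.

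Suppose that (ii) fails. The exceptional set is constructible, so it has an interior point. Some proper nonempty $S$ therefore satisfies $q_S\in\mathcal P$ on an open set of $q$. By continuation, the same holds for every subset of that size and every $q\in\mathcal P$ with $\nu$ simple roots. Composing two such operations inverts any prescribed pair of roots. Hence $q_S\in\mathcal P$ whenever $|S|$ is even.

Put $\eta_i=(1+\zeta_i)/(1-\zeta_i)$. The numbers $\eta_i^2$ are distinct and nonzero, and $\mathcal P$ contains
$$\prod_{i=1}^\nu\big((y+1)+\varepsilon_i\eta_i(y-1)\big)\qquad\text{for all signs with }\prod_i\varepsilon_i=1.$$
Let $|I|=j$ with $0<j<\nu$, and put $\eta_I=\prod_{i\in I}\eta_i$. Averaging against $\prod_{i\in I}\varepsilon_i$ gives
$$\eta_I(y-1)^j(y+1)^{\nu-j}+\eta_{I^c}(y-1)^{\nu-j}(y+1)^j\in\mathcal P .$$
For fixed $j$, the ratio $\eta_I/\eta_{I^c}$ takes at least two values. So $\mathcal P$ contains every $(y-1)^j(y+1)^{\nu-j}$ with $0<j<\nu$.

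Now $\mathcal P$ has no common zero and $W$ is not a progression. It follows that $\mathcal P$ is a hyperplane $\{q(-1)=\kappa q(1)\}$ with $\kappa\ne0$, and that $\nu=k\ge3$. The basis of $\mathcal P$ given by the $e_r$ consists of monomials $y^{l_r}$ times geometric sums, with distinct $l_r$. Each geometric sum is positive at $1$ and nonnegative at $-1$. Hence all $l_r$ have the same parity. But $\{0,\dots,\nu\}$ does not contain $\nu$ numbers of one parity. ∎

Call a rational subspace $M\subset\mathcal V$ a *core* if one of the following holds:

- **(I)** $M$ is a full asymmetric flat of dimension at least three.
- **(II)** $M\subset\mathcal V^-$, $\dim M\ge2$, and $M$ contains both an edge and a vector with $a_0\ne0$.

The next lemma recovers a core from one factor of its determinant.

**Lemma 4.** *For each core $M$ there is an irreducible polynomial $P_M\in\mathbb Q[v]$, of positive degree in $v_n$, with the following properties.*

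*(a) $P_M$ divides $D(M)$ exactly once.*

*(b) If $W\subset\mathcal V$ is rational and $P_M\mid D(W)$, then $M\subset W$ or $gM\subset W$.*

*(c) Let $V\supset M$ have dimension $\dim M+1$. Assume that $V$ is a flat in case (I), and a rational subspace of $\mathcal V^-$ in case (II). Then $P_M\nmid D(V)$.*

*Proof.* For generic $a\in M_{\mathbb C}$, the map $b\mapsto a\circ b$ is injective on $M_{\mathbb C}$, and $b\circ b=a\circ a$ has only the solutions $\pm a$ there. In case (I), this is Lemma 3, since $ga\notin M_{\mathbb C}$ generically. In case (II), it follows from $a\circ b=-2z^{-n}ab$.

Let $M^\circ$ be a nonempty Zariski open set of such vectors on which $a_0a_n\ne0$. Put
$$\mathcal I=\{(a,v)\in M^\circ\times\mathbb C^n:\ Q_v(a,b)=0\text{ for all }b\in M\}.$$
The defining equations are linearly independent in $v$. So $\mathcal I$ is a vector bundle over $M^\circ$, and it is smooth and irreducible of dimension $n$.

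We use the following fact twice. Suppose that the kernel of $Q_{v(s)}$ on a fixed subspace has constant dimension along a holomorphic curve $v(s)$. Then
$$\langle v'(0),b\circ b\rangle=0\quad\text{for every kernel vector }b\text{ at }s=0. \tag{3}$$
To see this, extend $b$ to a holomorphic family of kernel vectors and differentiate $Q_{v(s)}(b(s),b(s))=0$.

*Step 1: the generic kernel is a line.* Choose $(a,v)\in\mathcal I$ for which the kernel $L$ of $Q_v$ on $M_{\mathbb C}$ has the smallest dimension $r$. Let $\dot v$ annihilate $a\circ L$. Then $Q_{\dot v}(a,\cdot)$ vanishes on $L$, so it equals $-Q_v(\dot a,\cdot)$ on $M_{\mathbb C}$ for some $\dot a\in M_{\mathbb C}$. Thus $(\dot a,\dot v)$ is tangent to a curve in $\mathcal I$. By minimality of $r$, we may apply (3) to this curve. We obtain $b\circ b\in a\circ L$ for all $b\in L$.

Consequently $b\circ b=a\circ a$ is a system of $r$ quadratic equations on the $r$-dimensional space $L$. It has no solution at infinity, because $b\circ b=0$ implies $b=0$. By Bézout's theorem it has $2^r$ solutions, counted with multiplicity. Its only solutions are $\pm a$, and both are simple because $b\mapsto a\circ b$ is injective. Hence $r=1$.

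*Step 2: proof of (a).* The projection $\mathcal I\to\mathbb C^n$ has generic fibers of dimension one. The closure $Z$ of its image is therefore an irreducible hypersurface, on which $D(M)$ vanishes. Rational points are Zariski dense in $\mathcal I$, so $Z$ has a rational irreducible equation $P_M$.

At a point with kernel $\mathbb Ca$, the adjugate formula shows that the differential of $D(M)$ is a nonzero multiple of $\langle\cdot,a\circ a\rangle$. This proves (a). It also shows that $Z$ is smooth there, with tangent space the annihilator of $a\circ a$. The coefficient of $z^n$ in $a\circ a$ is $2a_0a_n\ne0$, so $P_M$ involves $v_n$.

*Step 3: proof of (b).* Suppose that $D(W)$ vanishes on $Z$. At a generic point $(a,v)$ of $\mathcal I$, the kernel of $Q_v$ on $W_{\mathbb C}$ has locally constant dimension along $Z$. By (3) and Step 2, each nonzero vector $b$ in this kernel satisfies
$$b(z)b(1/z)=\kappa\,a(z)a(1/z)\quad\text{for some }\kappa\ne0. \tag{4}$$

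The greatest common divisor $c(z)$ of the elements of $M$ divides an edge and has $c(0)\ne0$. So it is a product of cyclotomic polynomials. The general element of $M/c$ is linear in its parameters with coprime coefficients, and is therefore irreducible. By Hilbert's theorem, $a/c$ is irreducible over $\mathbb Q$ for a Zariski dense set of rational $a\in M$.

For generic such $a$, we can choose $v$ rational, and then $b$ rational. Every cyclotomic polynomial is associated with its reciprocal. Unique factorization in $\mathbb Q[z,1/z]$ and (4) thus show that $b$ is a scalar multiple of $z^ja$ or of $z^jga$. Since $a_0a_n\ne0$ and $b$ is a polynomial of degree at most $n$, we have $j=0$. So $W\cup gW$ contains a Zariski dense subset of $M$, which proves (b).

*Step 4: proof of (c).* Write $V=M+\mathbb Rw$. At a point of $\mathcal I$ with kernel $\mathbb Ca$, the determinant $D(V)$ is a nonzero multiple of $Q_v(a,w)^2$. If $P_M\mid D(V)$, then $Q_v(a,w)$ vanishes on $\mathcal I$. This means that $a\circ w\in a\circ M_{\mathbb C}$ for all $a\in M^\circ$. Hence there is a unique $b(a)\in w+M_{\mathbb C}$ with
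$$a\circ b(a)=0,$$
and it depends holomorphically on $a$. This is impossible in case (II). By Lemma 3(i), it is also impossible in case (I) when $M$ and $V$ have the same greatest common divisor.

Suppose that the divisors differ. Then $V$ is not a progression. Otherwise $M$ would correspond to the real hyperplane of polynomials in $y=z^\mu$ vanishing at a root of unity. That root would be $\pm1$, and $M$ would be symmetric.

The map $(a,\varepsilon)\mapsto a+\varepsilon b(a)$ is a local isomorphism onto an open subset of $V_{\mathbb C}$ near $\varepsilon=0$, and
$$(a+\varepsilon b)\circ(a+\varepsilon b)=(a-\varepsilon b)\circ(a-\varepsilon b).$$
By Lemma 3(ii), one of the four identities $a-\varepsilon b=\pm(a+\varepsilon b)$ and $a-\varepsilon b=\pm g(a+\varepsilon b)$ holds identically. The first two are impossible. The other two give $ga=\pm a$ at $\varepsilon=0$, contrary to the asymmetry of $M$. ∎

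### A.3 Iterated Integrals

Fix $(\rho_1,\dots,\rho_{n-1})\in\Gamma_{d-1}$ with coordinates algebraically independent over $\mathbb Q$. Put $v_h=2(1-\rho_h)$, and let $t=v_n$ range over an open interval on which $\boldsymbol\rho\in\Gamma_d$. All determinants are now polynomials in $t$.

Each $P_M$ is irreducible over $\mathbb Q(v_1,\dots,v_{n-1})$. Hence, at any root of $P_M$, the order of a polynomial from $\mathbb Q[v]$ equals the multiplicity of $P_M$ in it.

Let $\mathbb F$ be the field obtained from $\mathbb C(t)$ by adjoining $\sqrt{D(W)}$ for all flats $W$. It is the function field of a compact Riemann surface. The space $\mathbb F\,dt$ is a direct sum of subspaces $\sqrt D\,\mathbb C(t)\,dt$, indexed by classes of polynomials $D$ modulo squares in $\mathbb C(t)$. We call this index the *class* of a form.

Let $W\subset V$ be flats, and let real vectors $e,e'$ give a basis of $V/W$. Conditional covariance given $W$ makes $V/W$ a Euclidean plane. Let $\omega(e,e'\mid W)$ be the differential of the arcsine of the conditional correlation of $e$ and $e'$. Use a basis of $W$ extended by $e$ and $e'$ to compute determinants. Let $B$ be $D(W)$ times the conditional covariance, which is a polynomial in $t$, and put $\Delta=\sqrt{D(W)D(V)}$. The Schur complement formula gives
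$$B^2+\Delta^2=D(W+\mathbb Re)\,D(W+\mathbb Re'),\qquad \omega(e,e'\mid W)=\frac i2\,d\log\frac{B+i\Delta}{B-i\Delta}=\frac{\Delta\,dB-B\,d\Delta}{B^2+\Delta^2}. \tag{5}$$
So this form has class $D(W)D(V)$. At a point above $\tau\in\mathbb C$, formula (5) also gives two facts about its residue.

- **(R1)** The residue is zero if $D(W+\mathbb Re)D(W+\mathbb Re')$ does not vanish at $\tau$.
- **(R2)** The residue is nonzero if this product vanishes at $\tau$ and $D(W)D(V)$ does not. Indeed, exactly one of $B\pm i\Delta$ then vanishes.

Given an orientation and a real reference line in $V/W$, let $\phi(U)$ be the oriented angle from that line to $U/W$. Then
$$\omega(e,e'\mid W)=\operatorname{sign}\det(e,e')\,\big(d\phi(W+\mathbb Re)-d\phi(W+\mathbb Re')\big). \tag{6}$$

**Lemma 5.** *Let $W$ be a full flat of dimension two.*

*(i) If $W'$ is a two-dimensional flat and $D(W')$ has the same class as $D(W)$, then $W'\in\{W,gW\}$.*

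*(ii) Let $x_U$ be real numbers indexed by the one-dimensional flats $U\subset W$. Suppose that they sum to zero, are not all zero, and satisfy $x_H=0$ if $W=\Theta$. Then $\sum_Ux_U\,d\phi(U)\ne0$.*

*Proof.* (i) Put $v_0=0$. The full planes are of two kinds. If $W$ is spanned by $z^i-1$ and $z^n-z^j$, with $0<i,j<n$, then
$$D(W)=v_iv_{n-j}-\tfrac14\big(t+v_{|i-j|}-v_j-v_{n-i}\big)^2.$$
Its two roots differ by $4\sqrt{v_iv_{n-j}}$. This determines the unordered pair $\{i,n-j\}$, and hence $W$ up to $g$.

If $W$ is spanned by $z^n-1$ and $z^j-z^i$, with $0<i<j<n$, then
$$D(W)=t\,v_{j-i}-\tfrac14\big(v_j+v_{n-i}-v_i-v_{n-j}\big)^2.$$
The linear form in brackets has largest index $\max(j,n-i)$, and its coefficients sum to zero. The single root therefore determines this index and $j-i$, and hence $W$ up to $g$. Planes that are not full have constant determinant.

(ii) The angle between the two displayed generators is nonconstant. This settles the planes with only two edges. It also settles $\Theta$, where $x_H=0$.

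The remaining planes have a block $\{0,i,n\}$ with $i\ne n/2$. There $D(W)=-(v_i-v_{n-i})^2/4\ne0$ at $t=0$. By (R2), $\omega(z^n-1,z^i-1\mid0)$ has a nonzero residue above $0$. By (R1), the nonzero form $\omega(z^i-1,z^n-z^i\mid0)$ has none. So the two forms are linearly independent. ∎

Let $\Omega$ be the complex span of the forms $\omega(e,e'\mid W)$ with $e,e'$ edges, and put $T(\Omega)=\bigoplus_{m\ge0}\Omega^{\otimes m}$. Fix a base point $t_0$, and define the iterated integrals by
$$I(1)=1,\qquad I(\omega\otimes w)(t)=\int_{t_0}^tI(w)\,\omega .$$
We use three standard facts about the shuffle product on $T(\Omega)$.

- The map $I$ is a ring homomorphism (Ree, 1958; Chen, 1977).
- The ring $T(\Omega)$ is a polynomial ring with homogeneous generators (Radford, 1979).
- An iterated commutator of linear functionals on $\Omega$ annihilates all shuffle products of elements of positive degree (Ree, 1958).

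The next lemma is also known (Chen, 1977; Deneufchâtel et al., 2011). We include its short proof.

**Lemma 6.** *The map $I$ is injective.*

*Proof.* By (5), $\Omega$ is spanned by finitely many logarithmic differentials. Choosing a basis of the group generated by the corresponding divisors shows that every nonzero element of $\Omega$ has a nonzero residue.

Order the words in a basis of $\Omega$ by length, and then lexicographically. Suppose that $\sum_wc_wI(w)=0$ is a nontrivial relation with coefficients in $\mathbb F$. Choose it with the smallest possible leading word $\omega_0w_0$, and with leading coefficient $1$. Its derivative involves only smaller words, so
$$dc_w+\sum_\omega c_{\omega w}\,\omega=0\qquad\text{for all }w.$$
The coefficients of maximal length are therefore constant. Taking $w=w_0$ shows that a nonzero element of $\Omega$ is exact. But exact forms have no residues. ∎

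For each even $k\ge2$, choose $g$-invariant functions in $E_k$ that give a basis of the $g$-invariant part of $E_k/E_k'$. List all of them as $f_1,\dots,f_s$.

**Proposition 1.** *As functions of $t$, the Gaussian expectations $\mathbb Ef_1,\dots,\mathbb Ef_s$ are algebraically independent over $\mathbb C$.*

*Proof. Step 1: the leading tensor.* Let $\mathbb E_W$ denote expectation conditional on all contrasts in $W$ being zero. For edges $F$ that are independent modulo $W$, the reduction formula of Plackett (1954) reads
$$d\,\mathbb E_Ws_F=\frac2\pi\sum_{\{e,e'\}\subset F}\big(\mathbb E_{W+\mathbb Re+\mathbb Re'}\,s_{F\setminus\{e,e'\}}\big)\,\omega(e,e'\mid W).$$
Let $f\in E_k$ with $k=2m$. By induction, $\mathbb Ef=I(x)$ for a tensor $x$ of degree at most $m$. Write its component of degree $m$ as $(2/\pi)^m\sigma(f)$. By (6) and Lemma 1(i),
$$\sigma(f)=\sum_{\mathbf W}[f,\mathbf W]\;d\phi(W_1)\otimes d\phi(W_3)\otimes\dots\otimes d\phi(W_{k-1}). \tag{7}$$
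Here the $r$th angle is measured in $W_{2r}/W_{2r-2}$, and $(w_{2r-1},w_{2r})$ is positively oriented. Orientations and reference lines may be chosen freely for each pair of flats.

We prove the following claim.

> If $f\in E_k\setminus E_k'$ is $g$-invariant, then $\sigma(f)$ is not a linear combination of shuffle products of elements of positive degree.

The claim says that $\sigma(f_1),\dots,\sigma(f_s)$ are linearly independent modulo products. They then extend to a system of free generators of $T(\Omega)$, and so are algebraically independent. The same holds for any tensors with these leading terms, and Lemma 6 gives the proposition.

*Step 2: choice of roots.* Fix $f$ and a flag $\mathbf W$ as in Lemma 2. For $3\le j\le k$, put $M_j=W_j$ in case (A) and $M_j=W_j^-$ in case (B). In case (A), omit $j=k$ if $W_k$ is symmetric.

Each $M_j$ is a core of dimension at least $j-1$. In case (B), this uses that $W_2$ contains an edge $e$ with endpoint $0$, so that $e-ge\in W_2^-$ has nonzero constant term.

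Choose a root $\tau_j$ of $P_{M_j}$. Lemma 4, together with $D(W)=D(W^+)D(W^-)$ in case (B), gives:

- **(P1)** $D(W_j)$ has a simple zero at $\tau_j$.
- **(P2)** If $W'$ is a flat and $D(W')(\tau_j)=0$, then $W'$ contains $M_j$ or $gM_j$.
- **(P3)** For $j<k$, neither $D(W_{j-1})$ nor $D(W_{j+1})$ vanishes at $\tau_j$.

*Step 3: choice of functionals.* Keep $W_2,\dots,W_k$ fixed, and put
$$\omega_1=\sum_U[f,(U,W_2,\dots,W_k)]\,d\phi(U).$$
By (1), Lemma 2 and Lemma 5(ii), $\omega_1\ne0$. Let $\ell_1$ be a linear functional on $\mathbb F\,dt$ with $\ell_1(\omega_1)\ne0$ that vanishes on all classes other than $D(W_2)$.

For $2\le r\le m$, let $\ell_r$ take the component of class $D(W_{2r-2})D(W_{2r})$, and then its residue at a fixed point above $\tau_{2r-1}$.

In each plane $V/W$ occurring in position $r\ge2$ of (7), choose the reference line $R/W$ so that $D(R)(\tau_{2r-1})\ne0$, if this is possible. Then
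$$\ell_r(d\phi(U))\ne0\quad\Longrightarrow\quad D(U)(\tau_{2r-1})=0. \tag{8}$$
This follows from (R1) when such a line exists, and it is automatic otherwise.

*Step 4: the contributing flags.* Apply $\ell_1\otimes\dots\otimes\ell_m$ to (7), and suppose that a flag $\mathbf W'$ gives a nonzero term. Comparing classes in successive positions shows that $D(W'_{2r})$ and $D(W_{2r})$ have the same class for every $r$. Lemma 5(i) gives $W_2'\in\{W_2,gW_2\}$.

Moreover, $D(W_j')(\tau_j)=0$ whenever $\tau_j$ is defined. For even $j$ this follows from (P1), and for odd $j$ from (8). By (P2), $W_j'$ contains $M_j$ or $gM_j$.

In case (B), we get $W_j'\supset W_2+W_j^-=W_j$. So $W_j'=W_j$ for all $j\ge2$.

In case (A), we get $W_j'\in\{W_j,gW_j\}$, except possibly when $j=k\ge4$ and $W_k$ is symmetric. In that situation $W_k'$ is symmetric too. Otherwise it would be a core, and Lemma 4(a),(b) and the equality of classes would make it equal to $W_k$. Hence
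$$W_k'=W_{k-1}'+gW_{k-1}'=W_{k-1}+gW_{k-1}=W_k .$$

The choice between $W_j$ and $gW_j$ is consistent along the flag. Indeed, suppose that $W_j'=W_j$ is asymmetric. If $W'_{j-1}=gW_{j-1}\ne W_{j-1}$, then $W_j=W_{j-1}+gW_{j-1}$ would be symmetric. If $W'_{j+1}=gW_{j+1}\ne W_{j+1}$, then $W_j=W_{j+1}\cap gW_{j+1}$ would be symmetric. The same argument applies with $g\mathbf W$ in place of $\mathbf W$.

In both cases, therefore, $\mathbf W'$ agrees from position 2 onwards with $\mathbf W$ or with $g\mathbf W$.

*Step 5: there is no cancellation.* The flags that agree with $\mathbf W$ from position 2 onwards contribute
$$\ell_1(\omega_1)\prod_{r=2}^m\ell_r\big(d\phi(W_{2r-1})\big). \tag{9}$$
By (P3), the conditional form on $W_{2r}/W_{2r-2}$ is nondegenerate at $\tau_{2r-1}$. So a reference line as in Step 3 exists. By (P1), (P3) and (R2), every factor in (9) is nonzero.

The quantity (9) does not depend on the orientations. By (1) and (R1), it does not depend on the permitted reference lines either. Since $g$ preserves $f$ and every $Q_v$, the flags that agree with $g\mathbf W$ contribute the same amount. Thus $(\ell_1\otimes\dots\otimes\ell_m)(\sigma(f))$ equals (9) or twice (9), and is nonzero.

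*Step 6: exclusion of products.* Let $r\ge2$. Before it is expanded by (6), a factor of $\sigma(f)$ in a position smaller than $r$ has the form $\omega(e,e'\mid W)$, with edges $e,e'$ and $\dim W\le2r-4$. Since $\dim M_{2r-1}\ge2r-2$, properties (P2) and (R1) show that $\ell_r$ annihilates this factor.

Every nontrivial rearrangement of $\ell_1\otimes\dots\otimes\ell_m$ puts some $\ell_r$ in a position smaller than $r$. The iterated commutator therefore satisfies
$$[\ell_1,[\ell_2,\dots,[\ell_{m-1},\ell_m]\dots]](\sigma(f))=(\ell_1\otimes\dots\otimes\ell_m)(\sigma(f))\ne0 .$$
It annihilates all shuffle products, and the claim follows. ∎

## B Proofs

*Proof of Theorem 1.* By analyticity, we may take $\mathcal U=\Gamma_d$. We use induction on $d$. The space $\mathcal A_2$ is a single point. For $d\ge3$, consider the affine map
$$\Lambda:\mathcal A_d\to\mathcal A_{d-1}\times\mathbb R^s,\qquad \Lambda(p)=\Big(p^L,\ \sum_\pi f_1(\pi)p(\pi),\ \dots,\ \sum_\pi f_s(\pi)p(\pi)\Big).$$

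This map is injective. Indeed, $p\in\mathcal A_d$ is determined by its pairings with $K$-invariant functions. By induction on $k$, each such function is a linear combination of the $f_i$ and of products $s_F$ that omit vertex $0$ or vertex $n$. Pairings with the latter are determined by $p^L=p^R$.

Let $R(q,y)$ be a nonzero polynomial function on $\mathcal A_{d-1}\times\mathbb R^s$. Regard it as a polynomial in $y$, and choose a nonzero coefficient $c(q)$. By the induction hypothesis, $c(p_{\boldsymbol\rho'})\ne0$ on a nonempty open subset of $\Gamma_{d-1}$. Choose $\boldsymbol\rho'$ in this set with algebraically independent coordinates. By Proposition 1, $R(\Lambda(p_{\boldsymbol\rho}))\ne0$ for some extension $\boldsymbol\rho\in\Gamma_d$ of $\boldsymbol\rho'$.

So the points $\Lambda(p_{\boldsymbol\rho})$ are Zariski dense in $\mathcal A_{d-1}\times\mathbb R^s$. It follows that $\Lambda$ is an affine isomorphism, and that the $p_{\boldsymbol\rho}$ are Zariski dense in $\mathcal A_d$. ∎

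*Proof of Corollary 1.* (a) Let $\pi$ and $\pi'$ lie in different orbits $O$ and $O'$. By Theorem 1 and analyticity, it suffices to show that $p(\pi)-p(\pi')$ does not vanish identically on $\mathcal A_d$. For $d=2$ there is only one orbit. For $d=3$ there are two, and $\dim\mathcal A_3=1$, so the assertion holds.

Let $d\ge4$, and suppose that the difference vanishes. The invariant function $f=\mathbf 1_O/|O|-\mathbf 1_{O'}/|O'|$ is orthogonal to the linear span of $\mathcal A_d$. By averaging over $K$, it is orthogonal to every vector with $p^L=p^R$. Hence $f(\tau)=u(\tau^L)-u(\tau^R)$ for some function $u$ on $\mathcal S_{d-1}$.

Consider the patterns whose inner $d-2$ entries are ordered as in $\pi$. Let $i,j\in\{0,\dots,d-2\}$ count the inner entries below the first and the last entry, respectively. On these patterns, $f$ is a matrix of the form $f_{ij}=A_i+B_j$.

Reversal and reflection each change the inner pattern. So an orbit occupies at most two cells, of the form $(i,j)$ and $(d-2-j,d-2-i)$. These cells either coincide or lie in different rows and different columns. Every row and every column thus has at most one positive and at most one negative entry.

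Let $(i,j)$ be the cell of $\pi$, so that $f_{ij}>0$. For all $i'\ne i$ and $j'\ne j$,
$$f_{i'j'}=f_{ij'}+f_{i'j}-f_{ij}<0 .$$
Row $i'$ therefore has at least $d-2\ge2$ negative entries, a contradiction.

(b) By analyticity, the kernel $T$ preserves every $p_{\boldsymbol\rho}$, including the uniform distribution. So $T$ is doubly stochastic. For $p=p_{\boldsymbol\rho}$, expanding the square gives
$$\sum_{\pi,\pi'}T(\pi,\pi')\big(p(\pi)-p(\pi')\big)^2=0 .$$
Now choose $\boldsymbol\rho$ that separates the orbits, as in (a). ∎

*Proof of Corollary 2.* The function $\theta_h$ is a polynomial, so it vanishes on $\mathcal A_d$ by Theorem 1. A stationary pattern distribution with $D_2(\mathcal K_d)=0$ belongs to $\mathcal A_d$. ∎

*Proof of Theorem 2.* (a) Let $p$ be the law of $\Pi(\mathbf X)$, and let $\bar p$ be the average of its four images under $K$. Then $\bar p\in\mathcal A_N$, so Theorem 1 gives $\sum_\pi\psi(\pi)\bar p(\pi)=\alpha$. We always have $p\le4\bar p$. One symmetry gives $p\le2\bar p$, and both give $p=\bar p$.

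(b) We reduce to rank tests as in the Hunt–Stein theorem. Ramsey's theorem replaces averaging over the group of increasing maps, as in Pestov (1998).

For distinct positive integers $j_1,\dots,j_N$, let $\Phi(\mathbf j)$ be the mean of $\varphi$ over $\prod_i[2j_i,2j_i+1]$. Fix $\varepsilon>0$. Color each $N$-element set by the values of $\Phi$ on its $N!$ orderings, rounded down to multiples of $\varepsilon$. Ramsey's theorem gives an infinite set $A$ and a test $\psi_\varepsilon$ on $\mathcal S_N$ such that
$$|\Phi(\mathbf j)-\psi_\varepsilon(\Pi(\mathbf j))|\le\varepsilon\qquad\text{for all }\mathbf j\in A^N\text{ with distinct entries}.$$

Let $\mathbf Z$ be any random vector without ties. Choose disjoint compact intervals $C_1<\dots<C_L$ such that, with probability at least $1-\varepsilon$, the coordinates of $\mathbf Z$ lie in $N$ different ones. Choose $a_1<\dots<a_L$ in $A$, and independent variables $U_l$, uniform on $[2a_l,2a_l+1]$ and independent of $\mathbf Z$. Put
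$$G(x)=U_l+\delta(x-\min C_l),\qquad x\in C_l .$$
For small $\delta>0$, this extends to a piecewise linear increasing homeomorphism of $\mathbb R$.

Given a value of $\mathbf Z$ with coordinates in different intervals, $G(\mathbf Z)$ is uniform on an $O(\delta)$-translate of the corresponding cube. For small enough $\delta$, averaging over both $G$ and $\mathbf Z$ therefore gives
$$\big|\mathbb E\varphi(G(\mathbf Z))-\mathbb E\psi_\varepsilon(\Pi(\mathbf Z))\big|\le3\varepsilon .$$
The test $\psi_\varepsilon$ does not depend on $\mathbf Z$. Taking $\mathbf Z=\mathbf Y_{\boldsymbol\rho}$ with $\boldsymbol\rho\in\mathcal U$, and then $\mathbf Z=\mathbf X$, we obtain
$$\big|\mathbb E\psi_\varepsilon(\Pi(\mathbf Y_{\boldsymbol\rho}))-\alpha\big|\le3\varepsilon,\qquad \inf_G\mathbb E\varphi(G(\mathbf X))\le\mathbb E\psi_\varepsilon(\Pi(\mathbf X))+3\varepsilon .$$
Let $\varepsilon\to0$ along a sequence for which $\psi_\varepsilon$ converges, and apply (a) to the limit.

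(c) Let $p$ be the pattern distribution with four distinct images, and let $\hat p$ be its empirical version. Choose uniformly at random among the elements $\kappa\in K$ that maximize the Euclidean product $p\cdot\kappa\hat p$. If the identity is chosen, reject with probability $4\alpha$.

Under a Gaussian law the chosen element is uniform on $K$, so the size is $\alpha$. Under the alternative, $\hat p\to p$ almost surely. Since $p\cdot\kappa p<p\cdot p$ for every $\kappa$ other than the identity, the power tends to $4\alpha$. ∎
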